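# A sharp dwell-time threshold for Thompson sampling in unknown linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thompson sampling with dynamic episodes (TSDE) is known to have $\tilde{\mathcal O}(\sqrt T)$ Bayesian regret in linear quadratic control under two conditions. Every closed loop $H$ formed by one candidate model and the optimal gain of another must satisfy $\|H^t\|\le\alpha\delta^t$ with $\delta<1$, and every episode must last at least $\tau$ steps for a suitable $\tau$. We determine how far these conditions can be weakened. The worst-case regret of TSDE is polynomial in the dimension if and only if $\alpha\delta^\tau\le1$. With $n$ states, it can be $e^{\Omega(\sqrt n)}$ when $\alpha\delta^\tau>1$, and $e^{\Omega(n)}$ when $\alpha\delta^\tau>\sqrt2$, although the plant is stable and every sampled controller stabilizes it. If $\delta>1$ is allowed, no episode rule helps: every algorithm that applies optimal gains of candidate models can have regret $e^{\Omega(n)}$. For $\delta<1$, we also give an episode rule that attains polynomial regret without knowing $\alpha$ or $\delta$.

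## I. Introduction

Regret of order $\sqrt T$ for an unknown linear system with quadratic cost has been obtained by optimism [3], [4], by certainty equivalence [5], [6], and by Thompson sampling [1], [7], [8]. The dependence on the dimension is less well understood. It is exponential in the original analysis of optimism [3]. Later polynomial bounds use a known stabilizing controller, injected noise, or a stability assumption on the uncertainty set.

Ouyang, Gagrani and Jain [1] introduced TSDE and bounded its Bayesian regret when every mismatched closed loop is a contraction. Gagrani, Sudhakara, Mahajan, Nayyar and Ouyang [2] replaced contraction by uniform exponential stability, at the price of a minimum episode length. On the basis of simulations, they suggested that the stability assumption might be relaxed further. Both requirements could be artifacts of the proof: a large state is very informative, so learning might correct any instability quickly.

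We show that both requirements are real in high dimension, and we locate the critical episode length exactly.

1. The minimum episode length of [2] can be reduced by one step while keeping the regret polynomial in the dimension. If it is reduced by two or more steps, the regret can be superpolynomial (Theorems 1 and 2).
2. If mismatched closed loops may have norm $1+\varepsilon$, then Thompson sampling with any episode rule, optimism, and projected certainty equivalence can all have exponential regret on a stable plant (Theorem 3).
3. A state-dependent minimum episode length gives polynomial regret with no tuning (Theorem 1).

Dwell times are a classical tool in supervisory control [10]. They appear as sufficient conditions in the learning algorithms of [2], [8], [9], and for switched plants in [11]. Liu [12] obtains optimal rates in $T$ without a common stabilizer, with constants that depend on the model family. The exponential lower bounds of [13], [14] concern systems that are hard for every algorithm, whereas our instances admit polynomial regret. Thompson sampling is known to behave exponentially badly in some bandit problems, under a mismatched prior or on a fixed instance [15], [16]. Here the prior is correct and the posterior is exact. We are not aware of an earlier superpolynomial lower bound for Thompson sampling on linear systems that are easy to learn.

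## II. Model and problem formulation

We use the model of [1], [2]. The state $x_t\in\mathbb R^n$ and the input $u_t\in\mathbb R^m$ satisfy
$$x_{t+1}=A_\theta x_t+B_\theta u_t+w_t=\theta^\top z_t+w_t,\qquad x_1=0,$$
where $\theta^\top=[A_\theta,B_\theta]$, $z_t=(x_t,u_t)\in\mathbb R^d$ and $d=n+m$. The $w_t$ are i.i.d. $\mathcal N(0,I)$. A noise variance $\sigma_w^2$ would multiply all regrets by $\sigma_w^2$.

The cost is $c(x,u)=x^\top Qx+u^\top Ru$ with $Q,R\succ0$. Matrix norms are operator norms, and $\|v\|_S^2=v^\top Sv$. For stabilizable $\theta$, the Riccati equation
$$\|x\|_{S}^2=\min_u\big\{c(x,u)+\|A_\theta x+B_\theta u\|_{S}^2\big\}\tag{1}$$
has a unique positive semidefinite solution $S(\theta)$. The minimizer is $u=G(\theta)x$, and the optimal average cost is $J(\theta)=\operatorname{Tr}S(\theta)$. Both $S$ and $G$ are continuous in $\theta$ [17].

The parameter $\theta$ is drawn from a prior $\mu_1$ on a compact set $\Omega$ of stabilizable models. The Bayesian regret of a policy $\pi$ is
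$$\mathcal R(T;\pi)=\mathbb E^\pi\Big[\sum_{t=1}^Tc(x_t,u_t)-TJ(\theta)\Big].$$

## III. Thompson sampling based learning algorithms

The posterior at time $t$ is $\mu_t(d\phi)\propto\ell_t(\phi)\mu_1(d\phi)$, where
$$\ell_t(\phi)=\exp\Big(-\tfrac12\sum_{s<t}\|x_{s+1}-\phi^\top z_s\|^2\Big).$$
Given $\Sigma_1\succ0$, let $\Sigma_{t+1}^{-1}=\Sigma_t^{-1}+z_tz_t^\top$. In [1], [2], the prior is a Gaussian with column covariance $\Sigma_1$, conditioned on $\Omega$. Our upper bounds allow any prior. Our lower bounds use priors of that Gaussian form.

### A. Dynamic episodes

Episode $k$ starts at time $t_k$ and has length $T_k$, with $t_1=1$. The algorithm draws $\bar\theta_k\sim\mu_{t_k}$ and applies $u_t=G(\bar\theta_k)x_t$ until
$$t_{k+1}=\min\Big\{t>t_k:\ t-t_k\ge\tau_t\ \text{ and }\ \big(t-t_k>T_{k-1}\ \text{ or }\ \det\Sigma_t<\tfrac12\det\Sigma_{t_k}\big)\Big\}.\tag{2}$$
We consider two choices of the dwell time $\tau_t$.

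- **TSDE** [2] uses $\tau_t=\tau:=T_{\min}+1$ and $T_0=\tau$. The case $T_{\min}=0$ is the algorithm of [1].
- **State-timed TSDE** uses $\tau_t=\|x_t\|/\sqrt n$ and $T_0=1$.

It is convenient to draw $\tilde\theta_t\sim\mu_t$ at every time and to set $\bar\theta_k=\tilde\theta_{t_k}$. Let $h_t=(x_{1:t},u_{1:t-1},\tilde\theta_{1:t-1})$. The basic property of posterior sampling [18] is that
$$\text{given }h_t,\text{ the parameters }\theta\text{ and }\tilde\theta_t\text{ are independent with the same law.}\tag{3}$$

### B. The technical assumption and the minimum episode length

Write $H(\theta,\phi)=A_\theta+B_\theta G(\phi)$.

**Definition 1.** Let $M,\alpha\ge1$ and $\delta>0$. A set $\Omega$ is of *type* $(M,\alpha,\delta)$ if, for all $\theta,\phi\in\Omega$ and $t\ge1$,
$$\max\big\{\|\theta\|,\ \|S(\theta)\|,\ \|[I,G(\theta)^\top]\|\big\}\le M,\qquad\|H(\theta,\phi)^t\|\le\alpha\delta^t.$$

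For $\delta<1$, this is the assumption of [2] with its norm bounds merged and with $\operatorname{Tr}S\le nM$. In that case, put
$$\bar\alpha=\frac\alpha{1-\delta},\qquad\beta=\alpha\delta^{T_{\min}+1},\qquad T^*_{\min}=\Big\lceil\frac{\log\alpha}{\log(1/\delta)}\Big\rceil.$$
The result of [2] requires $T_{\min}\ge T^*_{\min}$. Note that $\beta\le1$ exactly when $T_{\min}\ge T^*_{\min}-1$.

**Definition 2.** A *standard instance* of type $(M,\alpha,\delta)$ has $\Omega$ of that type, $m\le n$, $I\preceq Q\preceq MI$, $R=I$ and $\Sigma_1=I$. Its prior is the standard Gaussian on $\mathbb R^{d\times n}$ conditioned on $\Omega$.

### C. Regret bounds

The notation $\tilde{\mathcal O}$ hides only factors polynomial in $M$ and in $\log(2Td\bar\alpha)$, of absolute degree.

**Theorem 1.** *Let $\Omega$ be of type $(M,\alpha,\delta)$ with $\delta<1$, and let $(Md)^{-1}I\preceq\Sigma_1\preceq MI$. The following hold for every prior on $\Omega$.*

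1. *If $T_{\min}\ge T^*_{\min}$, then $\mathcal R(T;\mathrm{TSDE})\le\tilde{\mathcal O}\big(\bar\alpha^4(d\sqrt{nT}+\tau nd)\big)$.*
2. *If $T_{\min}=T^*_{\min}-1$, the same bound holds with an extra factor $d^2$.*
3. *State-timed TSDE has regret at most $\tilde{\mathcal O}\big(\bar\alpha^4(d\sqrt{nT}+\bar\alpha^2nd)\big)$.*

**Theorem 2.** *Fix $\alpha\ge1$, $\delta\in(0,1)$ and $T_{\min}\ge0$ with $\beta>1$. There are constants $M,c>0$ and, for arbitrarily large $n$, standard instances of type $(M,\alpha,\delta)$ with $\|A_\theta^t\|\le\alpha\delta^t$ on $\Omega$, such that the following hold.*

1. *$\mathcal R(T;\mathrm{TSDE})\ge e^{c\sqrt n}$ for all $T\ge n$.*
2. *If $\beta>\sqrt2$, the instances can be chosen so that $\max_{t\le n}\|x_t\|\ge e^{cn}$ with probability at least $1-e^{-cn}$, and $\mathcal R(T;\mathrm{TSDE})\ge e^{cn}$ for all $T\ge n$.*

**Corollary 1.** *Fix $\alpha\ge1$, $\delta\in(0,1)$ and $T_{\min}\ge0$. TSDE has regret at most $\mathrm{poly}(M,n,m,\log T)\sqrt T$ on all standard instances of type $(M,\alpha,\delta)$, for all $M$, if and only if $\alpha\delta^{T_{\min}+1}\le1$.*

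Call a policy a *model-switching policy* if $u_t=G(\phi_t)x_t$, where $\phi_t\in\Omega$ is any randomized function of the past. This class contains Thompson sampling with any episode rule, optimism over $\Omega$ as in [3], and certainty equivalence with estimates projected onto $\Omega$ and no injected noise.

**Theorem 3.** *Fix $\delta>1$. There are constants $M,c>0$ and, for arbitrarily large $n$, standard instances of type $(M,1,\delta)$ with $\|A_\theta\|\le\frac12$ on $\Omega$, such that the following holds. Under every model-switching policy $\pi$, we have $\max_{t\le n}\|x_t\|\ge e^{cn}$ with probability at least $1-e^{-cn}$, and $\mathcal R(T;\pi)\ge e^{cn}$ for all $T\ge n$.*

**Remark 1.** On all these instances, zero input costs $\mathcal O(n)$ per step. Those of Theorem 2 have polynomial regret under a longer dwell time, by Theorem 1. On those of Theorem 3, the zero gain is a known stabilizer, so the algorithm of [6] has polynomial regret with high probability.

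**Remark 2.** The rate $d\sqrt{nT}$ is also stated in [2]. The proof there uses a moment of $\max_t\|x_t\|$ of order larger than $2T_{\min}$. Since this maximum is at least of order $\sqrt n$, that argument carries a further factor of at least $n^{T_{\min}/2}$. Theorem 1 removes it.

## IV. Regret analysis: upper bounds

Let $K_T$ be the number of episodes started by time $T$, and cut the last one at $T$, so that $\sum_{k=1}^{K_T}T_k=T$. Put $\bar S_k=S(\bar\theta_k)$. In episode $k$, equation (1) gives $c(x_t,u_t)=\|x_t\|^2_{\bar S_k}-\|\bar\theta_k^\top z_t\|^2_{\bar S_k}$. The conditional mean of $\|x_{t+1}\|^2_{\bar S_k}$ is $\|\theta^\top z_t\|^2_{\bar S_k}+J(\bar\theta_k)$. This yields the decomposition $\mathcal R=\mathcal R_0+\mathcal R_1+\mathcal R_2$ of [1], where
$$\begin{aligned}
\mathcal R_0&=\mathbb E\sum_kT_k\big(J(\bar\theta_k)-J(\theta)\big),\\
\mathcal R_1&=\mathbb E\sum_k\sum_t\big(\|x_t\|^2_{\bar S_k}-\|x_{t+1}\|^2_{\bar S_k}\big),\\
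\mathcal R_2&=\mathbb E\sum_k\sum_t\big(\|\theta^\top z_t\|^2_{\bar S_k}-\|\bar\theta_k^\top z_t\|^2_{\bar S_k}\big).
\end{aligned}$$
The inner sums run over episode $k$.

### A. Preliminary results

Define
$$X_T=\max_{t\le T}\|x_t\|,\qquad\Delta_T=\log_2\frac{\det\Sigma_1}{\det\Sigma_{T+1}},$$
$$L_T=\max\{T_0,\tau_1,\dots,\tau_T\},\qquad\Gamma_T=\max_{k\le K_T}\|\Sigma_{t_k}^{-1/2}(\theta-\bar\theta_k)\|.$$
Write $Y\lesssim a$ if $(\mathbb E|Y|^q)^{1/q}\le\tilde{\mathcal O}(a)$ for each fixed $q$. By Hölder's inequality, such bounds can be multiplied. Let $\chi=d$ in case 2 of Theorem 1, and $\chi=1$ otherwise. Call a time $t$ in episode $k$ *stale* if $\det\Sigma_{t+1}<\frac12\det\Sigma_{t_k}$.

**Lemma 1.** *In all three cases, $\Delta_T\lesssim d$ and $X_T\lesssim\bar\alpha^2\chi\sqrt n$.*

**Lemma 2.** *There are at most $2L_T(\Delta_T+1)$ stale times. Moreover,*
$$K_T\le\Delta_T+1+\sqrt{2(\Delta_T+1)T},\qquad\sum_{k=1}^{K_T}|T_k-T_{k-1}|\le2K_T+9L_T(\Delta_T+1).$$

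**Lemma 3.** *$\Gamma_T\lesssim\sqrt d$.*

The proofs are in Appendix A.

### B. Proof of Theorem 1

Let $L=\tau$ for TSDE and $L=\bar\alpha^2$ for state-timed TSDE. Lemmas 1 and 2 give $L_T\lesssim L$ and $K_T\lesssim d+\sqrt{dT}$.

*1) Bound on $\mathcal R_0$.* The event $\{t_k\le T\}$ and the length $T_{k-1}$ are determined before $\bar\theta_k$ is drawn. By (3), we may therefore replace $T_k$ by $T_k-T_{k-1}$ in $\mathcal R_0$. Since $0\le J\le nM$, Lemma 2 gives
$$\mathcal R_0\le\tilde{\mathcal O}\big(n\sqrt{dT}+Lnd\big).$$

*2) Bound on $\mathcal R_1$.* The inner sums telescope, so
$$\mathcal R_1\le M\,\mathbb E[K_TX_T^2]\le\tilde{\mathcal O}\big(\bar\alpha^4\chi^2n(d+\sqrt{dT})\big).$$

*3) Bound on $\mathcal R_2$.* Let $e_t=\|(\theta-\bar\theta_k)^\top z_t\|$. Each summand is at most $2M^3X_Te_t$. At stale times we use $e_t\le2M^2X_T$.

At any other time, $\Sigma_{t+1}\preceq\Sigma_{t_k}$ and $\det\Sigma_{t+1}\ge\frac12\det\Sigma_{t_k}$, which together imply $\Sigma_{t_k}\preceq2\Sigma_{t+1}$. Hence
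$$e_t^2\le2\Gamma_T^2\,z_t^\top\Sigma_{t+1}z_t=2\Gamma_T^2\Big(1-\frac{\det\Sigma_{t+1}}{\det\Sigma_t}\Big)\le2\Gamma_T^2\ln\frac{\det\Sigma_t}{\det\Sigma_{t+1}}.$$
By the Cauchy–Schwarz inequality and Lemma 2,
$$\sum_{t\le T}e_t\le\Gamma_T\sqrt{2\Delta_TT}+4M^2X_TL_T(\Delta_T+1).$$
Lemmas 1 and 3 now give $\mathcal R_2\le\tilde{\mathcal O}(\bar\alpha^2\chi d\sqrt{nT}+\bar\alpha^4\chi^2Lnd)$.

Adding the three bounds and using $n\sqrt d\le d\sqrt n$ proves the theorem. ∎

## V. Regret analysis: lower bounds

### A. Preliminary results

All our instances have a state $x=(\xi,y)$, made of a *core* $\xi$ and an *output* $y$:
$$\xi_{t+1}=A_0\xi_t+B_0u_t+w_t^\xi,\qquad y_{t+1}=\varepsilon(C_0\xi_t+D_0u_t)+w_t^y.\tag{4}$$
The cost is $\|\xi\|^2+\varepsilon^{-2}\|y\|^2+\|u\|^2$, with $0<\varepsilon\le1$. The output lets us prescribe the optimal gain. Indeed, suppose that $S_0\succeq0$ solves
$$\|\xi\|^2_{S_0}=\min_u\big\{\|\xi\|^2+\|u\|^2+\|C_0\xi+D_0u\|^2+\|A_0\xi+B_0u\|_{S_0}^2\big\},\tag{5}$$
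with minimizer $u=G_0\xi$. Then (1) gives $S=\operatorname{diag}(S_0,\varepsilon^{-2}I)$ and $G=[G_0,0]$. Write $H_0(\theta,\phi)=A_0(\theta)+B_0(\theta)G_0(\phi)$.

**Lemma 4.** *Let $\Omega_0$ be a compact set of models (4), with $A_0$ nilpotent and with $A_0,B_0,C_0,D_0,S_0,G_0$ of norm at most $M_0$. Let $0<\gamma<\delta$. Suppose that $\|H_0(\theta,\phi)^t\|\le\alpha\gamma^t$ and $\|A_0^t\|\le\alpha\gamma^t$ on $\Omega_0$, and that*
$$\varepsilon\big(\sup\|C_0\|+\sup\|D_0\|\sup\|G_0\|\big)\le\min\Big\{\frac{\delta-\gamma}{2\alpha},\frac14\Big\}.\tag{6}$$
*Then every sufficiently small compact neighborhood $\mathcal U$ of $\Omega_0$ is of type $(M,\alpha,\delta)$, with $M$ depending only on $M_0$ and $\varepsilon$. On $\mathcal U$ we have $\|A_\theta^t\|\le\alpha\delta^t$, and also $\|A_\theta\|\le\frac12$ if $A_0=0$.*

The *periodic algorithm* is posterior sampling with the fixed start times
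$$t_1=1,\qquad t_2=\max\{\tau,2\}+1,\qquad t_{k+1}=t_k+\tau\quad(k\ge2).\tag{7}$$
For a horizon $T_*$, let $\mathcal D$ be the event that $z_t^\top\Sigma_tz_t>1$ for all $2\le t\le T_*$.

**Lemma 5.** *Let $\Sigma_1=I$ and $T_*\le n/2$. Under the periodic algorithm, $\mathbb P(\mathcal D^c)\le n\,(0.7)^{n/2}$. On $\mathcal D$, TSDE driven by the same randomness has the same trajectory up to time $T_*$.*

The next lemma lets us work with an arbitrary prior and pass to a truncated Gaussian at the end.

**Lemma 6.** *Let $\mu$ be a prior on $\Omega_0$, and let $\mathcal U$ be as in Lemma 4. There are compact sets $\Omega^j\subset\mathcal U$ such that the standard Gaussian conditioned on $\Omega^j$, denoted $\mu^j$, converges weakly to $\mu$. For every open set $\mathcal E$ of finite trajectories, the periodic algorithm satisfies*
$$\liminf_j\mathbb P_{\mu^j}(\mathcal E)\ge\mathbb P_\mu(\mathcal E).$$

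**Lemma 7.** *On a standard instance, every policy satisfies $\mathcal R(T;\pi)\ge\mathbb E\|x_{T_*}\|^2-nM(T_*+M)$ for all $T\ge T_*$.*

The last lemma is the rotation invariance argument used in matrix-vector query lower bounds [19]. Arguments of this kind were applied to control in [13].

**Lemma 8.** *Let $0<\kappa'<\kappa\le1$. There is $c>0$ such that the following holds for large $p$. Let $U$ be a Haar orthogonal $p\times p$ matrix, and let $\Pi$ be a fixed orthogonal projection of rank $\kappa p$. Let $j\le cp$. Suppose that each of $v_1,\dots,v_j$ is a function of the preceding products $Uv_i$ and of a random seed independent of $U$. Then, with probability at least $1-e^{-cp}$,*
$$\|\Pi Uv_i\|^2\ge\kappa'\|v_i\|^2\quad\text{for all }i\le j.$$

The proofs are in Appendix B.

### B. Proof of Theorem 2, part 1

The construction adapts the combination locks used in reinforcement learning lower bounds. A pulse travels along a chain of amplifying gates. Gate $k$ is open only if the sample has the $k$th symbol of a key right and the next symbol wrong. No fixed controller can open two consecutive gates. However, the pulse reveals the next symbol as it passes a gate, so resampling opens the gates one after another.

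*1) The instance.* Choose $\gamma<\delta$ with $\beta_0:=\alpha\gamma^\tau>1$, and put $\lambda=(1+\beta_0)/2$. Choose, in this order,
$$\varepsilon=\frac15\min\Big\{\frac{\delta-\gamma}{2\alpha},\frac14\Big\},\qquad\eta=\min\Big\{\frac\varepsilon3,\frac{\beta_0-1}{2\tau}\Big\},$$
and an integer $b\ge4$ with
$$1-\frac2{b-1}\ge\lambda^{-\eta^2/4}.\tag{8}$$
Let $K$ be large. With the times (7), put $\nu_k=\max\{t_k,2\}$ and $T_*=t_{K+1}$.

The alphabet is $\mathcal S=[b]\times[K]$. The *color* $\operatorname{col}(s)$ of a symbol is its first component. The unknown parameter consists of two independent parts:

- a key $(s_1,\dots,s_{K+1})$, where $s_1$ is fixed and the other symbols are independent and uniform on $\mathcal S$;
- independent uniform permutation matrices $P_1,\dots,P_K$ on $\mathbb R^{\mathcal S\times[b]}$.

Put $a_k=(s_k,\operatorname{col}(s_{k+1}))\in\mathcal S\times[b]$, and let $e_a$ denote a coordinate vector.

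The core has coordinates $\xi(2),\dots,\xi(T_*)$. For each $k\le K$ there are an input block $u^k$ and two output blocks $y^k,\tilde y^k$, all in $\mathbb R^{\mathcal S\times[b]}$. Omitting the noise, and writing $+$ for the next time step, the dynamics are
$$\begin{aligned}
\xi^+(2)&=0,\\
\xi^+(i+1)&=\gamma\,\xi(i)\qquad\text{for }i\notin\{\nu_1,\dots,\nu_K\},\\
\xi^+(\nu_k+1)&=\alpha\gamma\sum_{j\ne\operatorname{col}(s_{k+1})}u^k(s_k,j),\\
(y^k)^+&=\varepsilon P_k\big(u^k-3\,\xi(\nu_k)\,e_{a_k}\big),\\
(\tilde y^k)^+&=\varepsilon\sum_{j\in[b]}u^k(s_k,j)\,e_{(s_{k+1},j)}.
\end{aligned}\tag{9}$$
Thus $m=b^2K^2$ and $n=T_*-1+2b^2K^2=\Theta(K^2)$.

*2) Optimal gains and type.* Take $S_0$ diagonal in (5). The coordinate $v=u^k(a_k)$ contributes $2v^2+(v-3\xi(\nu_k))^2$. This is minimized at $v=\xi(\nu_k)$, with value $6\xi(\nu_k)^2$. The other input coordinates enter through a positive definite form that does not involve $\xi$ or the $u^k(a_k)$, so they vanish at the minimum.

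Hence (5) is solved by the diagonal entries $S_0(\nu_k)=7$ for $k\le K$, $S_0(T_*)=1$, and $S_0(i)=1+\gamma^2S_0(i+1)$ otherwise. The optimal input is
$$u^k=\xi(\nu_k)\,e_{a_k}.$$

If $\phi$ has key $\bar s$, then $H_0(\theta,\phi)$ is a weighted shift. The weight leaving $\nu_k$ is $\alpha\gamma g_k$, where
$$g_k=\mathbf 1\{\bar s_k=s_k,\ \operatorname{col}(\bar s_{k+1})\ne\operatorname{col}(s_{k+1})\}.$$
All other weights equal $\gamma$. Since $g_kg_{k+1}=0$, a nonzero product of consecutive weights contains at most one gate. Therefore
$$\|H_0(\theta,\phi)^t\|\le\alpha\gamma^t,\qquad H_0(\theta,\phi)^{2\tau}=0.$$
The matrix $A_0$ is the same shift with all gates closed. We have $\|C_0\|=3$, $\|D_0\|\le\sqrt2$, $\|G_0\|=1$, $\|B_0\|\le\alpha\sqrt b$ and $\|S_0\|\le7+\tau$. So Lemma 4 applies, with $M$ independent of $K$.

*3) The initial pulse.* Run the periodic algorithm with this prior. Let $\bar s^k$ be the key of $\bar\theta_k$, and define $\bar a_j^k$ from it. Put $r=\sqrt{K\ln\lambda}$ and $\mathcal P=\{\xi_2(2)\ge r\}$. Since $x_2=w_1$, we have $\mathbb P(\mathcal P)\ge e^{-r^2}=\lambda^{-K}$ for large $K$.

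Write $\mathbb P'=\mathbb P(\cdot\mid\mathcal P)$. The event $\mathcal P$ is independent of $(\theta,\bar\theta_1)$ and is determined by $h_2$. Hence (3) remains true under $\mathbb P'$.

*4) No symbol is guessed early.* Let $\mathcal A_k$ be the event that, for every $l\le k$,
$$\bar s_j^l\ne s_j\ \text{ for all }j>l,\qquad\operatorname{col}(\bar s^l_{l+1})\ne\operatorname{col}(s_{l+1}).$$
We claim that
$$\mathbb P'(\mathcal A_k\mid\mathcal A_{k-1})\ge1-\frac2{b-1},\qquad1\le k\le K.\tag{10}$$

Condition on $h_{t_k}$, $\bar\theta_k$ and $s_1,\dots,s_k$. The law of the remaining symbols is proportional to $\prod_{j\le K}f_j(s_j,s_{j+1})$. Here $f_j$ is the likelihood of the observed values of $\xi(\nu_j+1)$, $y^j$ and $\tilde y^j$, averaged over $P_j$. The factors with $j<k$ are fixed by the conditioning.

Let $j\ge k$ and $\mathcal Q_j=\{\bar s_j^l:l<k\}$, and suppose that $s_j\notin\mathcal Q_j$. Then the means of $\xi(\nu_j+1)$ and $\tilde y^j$ have been zero at all times so far. For $t$ in an episode $l<k$, the mean of $y^j_{t+1}$ is
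$$\varepsilon\,\xi_t(\nu_j)\big(P_je_{\bar a_j^l}-3P_je_{a_j}\big).$$
The label $a_j$ differs from every $\bar a_j^l$. For a uniform permutation, the joint law of $(P_je_{\bar a^l_j})_{l<k}$ and $P_je_{a_j}$ is the same for all such labels. Thus $f_j$ is constant on $\{s_j\notin\mathcal Q_j\}$.

Under our conditioning, $\mathcal A_{k-1}$ is either impossible or equal to $\{s_j\notin\mathcal Q_j\text{ for all }j>k\}$. In the second case we also have $s_k\notin\mathcal Q_k$. So, given $\mathcal A_{k-1}$, each $s_j$ with $j>k$ is uniform on $\mathcal S\setminus\mathcal Q_j$, a set of at least $(b-1)K$ symbols. There are at most $K$ such indices $j$, and each color has $K$ symbols. A union bound proves (10).

By (8) and (10), $\mathbb P'(\mathcal A_K)\ge\lambda^{-\eta^2K/4}$.

*5) Each symbol is learned on time.* Let $\mathcal B$ be the event that all coordinates of the following vectors are at most $\eta r$ in absolute value:

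- the noises $w_t=x_{t+1}-\theta^\top z_t$, for $2\le t<T_*$;
- the residuals $x_{t+1}-\bar\theta_k^\top z_t$, for $k\le K$ and $2\le t<t_k$.

By (3), each of these coordinates is standard normal under $\mathbb P'$. Hence
$$\mathbb P'(\mathcal B^c)\le2(K+1)nT_*\,\lambda^{-\eta^2K/2}.$$

We show by induction that, on $\mathcal P\cap\mathcal A_K\cap\mathcal B$,
$$\bar s_k^k=s_k\quad(k\le K),\qquad\xi_{\nu_k}(\nu_k)\ge r\lambda^{k-1}\quad(k\le K+1).$$
Both statements hold for $k=1$. Suppose that they hold for some $k\le K$. By $\mathcal A_K$, gate $k$ is open in episode $k$. Since $1\le\nu_{k+1}-\nu_k\le\tau$ and $\gamma<1$,
$$\xi_{\nu_{k+1}}(\nu_{k+1})\ge\beta_0\,\xi_{\nu_k}(\nu_k)-\tau\eta r\ge\lambda\,\xi_{\nu_k}(\nu_k).$$

If $k<K$, consider coordinate $(s_{k+1},\operatorname{col}(\bar s^k_{k+1}))$ of $\tilde y^k$ at time $\nu_k+1$. Under $\theta$, its mean is $\varepsilon\xi_{\nu_k}(\nu_k)\ge\varepsilon r$. Under $\bar\theta_{k+1}$, its mean is zero unless $\bar s^{k+1}_{k+1}=s_{k+1}$. On $\mathcal B$, the two means differ by at most $2\eta r<\varepsilon r$. Therefore $\bar s^{k+1}_{k+1}=s_{k+1}$, which completes the induction.

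*6) Conclusion.* Let $\mathcal E=\mathcal D\cap\{\|x_{T_*}\|>\lambda^K\}$, an open set of trajectories. For large $K$, steps 3–5 and Lemma 5 give
$$\mathbb P(\mathcal E)\ge\lambda^{-K}\Big(\lambda^{-\eta^2K/4}-2(K+1)nT_*\lambda^{-\eta^2K/2}\Big)-n(0.7)^{n/2}>\lambda^{-3K/2}.$$
By Lemma 6, the bound $\mathbb P(\mathcal E)>\lambda^{-3K/2}$ also holds on a standard instance. By Lemma 5, TSDE then has $\mathbb E\|x_{T_*}\|^2\ge\lambda^{K/2}$ on that instance. Since $K=\Theta(\sqrt n)$, Lemma 7 finishes the proof. ∎

### C. Proof of Theorem 2, part 2

*1) Prescribing a shift as the optimal gain.* Split $\mathbb R^p$ into $N$ blocks of equal size. Let $Z$ map block $i$ to block $i+1$ with weight $\omega_i$, and map block $N$ to zero. Let $V=\operatorname{diag}(V_1I,\dots,V_NI)$, where
$$V_N=1,\qquad V_i=1+\omega_i^2\big[(1+V_{i+1})+(1+V_{i+1})^2\big],$$
and put $\Lambda=(2I+V)Z$. Then
$$\min_v\big\{\|\zeta\|^2+\|v\|^2+\|v-\Lambda\zeta\|^2+\|v\|_V^2\big\}=\|\zeta\|_V^2,\quad\text{attained at }v=Z\zeta.\tag{11}$$
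Indeed, the first-order condition is $(2I+V)v=\Lambda\zeta$, and substituting $v=Z\zeta$ gives the recursion for $V_i$. The norms of $Z$, $V$ and $\Lambda$ do not depend on $p$.

*2) The instance.* Choose $\gamma<\delta$ with $\beta_0=\alpha\gamma^\tau>\sqrt2$. Take $N=2\tau$, $\omega_\tau=\alpha\gamma$, and $\omega_i=\gamma$ for $i\ne\tau$. Then $\|Z^t\|\le\alpha\gamma^t$. Moreover, $\|Z^\tau v\|=\beta_0\|\Pi v\|$, where $\Pi$ projects onto the first $\tau$ blocks and has rank $p/2$.

Let $U$ be Haar orthogonal, let $\varepsilon$ satisfy (6), and consider
$$\xi_{t+1}=u_t+w_t^\xi,\qquad y_{t+1}=\varepsilon(Uu_t-\Lambda U\xi_t)+w_t^y.\tag{12}$$
Here $n=2p$ and $m=p$. By (11) with $v=Uu$ and $\zeta=U\xi$, we have $S_0=U^\top VU$ and $G_0=U^\top ZU$. A sample $\bar U$ gives $H_0=\bar U^\top Z\bar U$, so Lemma 4 applies.

*3) Growth.* Run the periodic algorithm. Choose $\kappa'<\frac12$ with $\lambda:=\beta_0\sqrt{\kappa'}>1$. Let $K=\lfloor c_1p\rfloor$ for a small constant $c_1>0$, and let $T_*=t_{K+1}$.

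Given the noise and the algorithm's randomness, the trajectory depends on $U$ only through the products $U\xi_1,Uu_1,U\xi_2,Uu_2,\dots$. By Lemma 8, for each $k\le K$,
$$\|Z^\tau U\xi_{t_k}\|\ge\lambda\|\xi_{t_k}\|$$
with probability $1-e^{-\Omega(p)}$. By (3), the same is true with the sample $\bar U_k$ in place of $U$.

For $k\ge2$,
$$\xi_{t_{k+1}}=\bar U_k^\top Z^\tau\bar U_k\xi_{t_k}+\hat w_k,$$
where, given the past and the sample, $\hat w_k$ is centered Gaussian with covariance at most $\tau\alpha^2I$. With probability $1-e^{-\Omega(p)}$, its component along the first term is at most $(\lambda-1)\sqrt p/4$ in absolute value. Also, $\xi_{t_2}$ is conditionally Gaussian with covariance $I$, so $\|\xi_{t_2}\|\ge\sqrt p/2$ with probability $1-e^{-\Omega(p)}$.

On the intersection of these events, induction gives
$$\|\xi_{t_{k+1}}\|\ge\tfrac{1+\lambda}2\|\xi_{t_k}\|,\qquad2\le k\le K.$$
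With Lemma 5, the open event $\mathcal D\cap\{\|x_{T_*}\|>e^{c_2n}\}$ therefore has probability $1-e^{-\Omega(n)}$ for some $c_2>0$. Lemmas 6 and 5 transfer this to TSDE on a standard instance, and Lemma 7 gives the regret bound. ∎

### D. Proof of Theorem 3

Choose $\gamma\in(1,\delta)$ and $N\ge3$ with $\lambda:=\gamma\sqrt{1-2/N}>1$. Use (11) with all weights equal to $\gamma$. Then $\|Zv\|=\gamma\|\Pi v\|$, where $\Pi$ has rank $(1-1/N)p$. With $U$ Haar orthogonal and $\varepsilon$ satisfying (6), consider
$$\xi_{t+1}=Uu_t+w_t^\xi,\qquad y_{t+1}=\varepsilon(Uu_t-\Lambda\xi_t)+w_t^y.$$
Denote this model by $\theta_U$. By (11), $S_0=V$ and $G_0=U^\top Z$. Thus $H_0=U\bar U^\top Z$ has norm $\gamma$, and Lemma 4 applies with $\alpha=1$.

Let $T_*=\lfloor c_1p\rfloor$ for a small constant $c_1>0$. Shrink $\mathcal U$ so that each $G(\phi)$ with $\phi\in\mathcal U$ is within $(2\sqrt n\,T_*\delta^{T_*})^{-1}$ of a gain $[\bar U^\top Z,0]$.

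Run any model-switching policy with values in $\mathcal U$ on the plant $\theta_U$. With probability $1-e^{-\Omega(p)}$, uniformly over policies, the following hold for all $t\le T_*$:

- $\|ZUu_t\|\ge\lambda\|u_t\|$, by Lemma 8;
- $\|w_t\|\le2\sqrt n$ and $\|Zw_1^\xi\|\ge\sqrt p/2+1$;
- the component of $Zw_t^\xi$ along $ZUu_t$ is at most $(\lambda-1)\sqrt p/8$ in absolute value.

On this event, $\|x_t\|\le2\sqrt n\,T_*\delta^{T_*}$. Hence $\|u_t\|\ge\|Z\xi_t\|-1$, whichever model is selected. It follows that $\|u_2\|\ge\sqrt p/2$ and, for large $p$ and $2\le t<T_*$,
$$\|u_{t+1}\|\ge\lambda\|u_t\|-\tfrac{\lambda-1}8\sqrt p-1\ge\tfrac{1+\lambda}2\|u_t\|.$$
Therefore $\|x_{T_*}\|\ge\|u_{T_*}\|/M\ge e^{\Omega(n)}$.

It remains to change the prior. Take $\mu^j$ from Lemma 6, and couple $\theta^j\sim\mu^j$ with $\theta_U$ so that $\theta^j\to\theta_U$ in probability. For a fixed policy and fixed values of the two parameters, the Kullback–Leibler divergence between the trajectory laws is at most
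$$\tfrac12\,\mathbb E\sum_{t<T_*}\|(\theta^j-\theta_U)^\top z_t\|^2\le C_n\|\theta^j-\theta_U\|^2.$$
The constant $C_n$ does not depend on the policy, because all gains are bounded by $M$. By Pinsker's inequality, the probability bound above holds under $\mu^j$ for large $j$, uniformly over policies. Lemma 7 completes the proof. ∎

## VI. Discussion and Conclusion

The quantity $\alpha\delta^{T_{\min}+1}$ enters [2] as a worst-case bound on the gain of one episode. Posterior samples are not chosen adversarially, so one might expect this bound to be loose. The instance (9) shows that learning itself can produce the worst switching sequence.

The effect also occurs in simple systems. Take (12) with $\varepsilon=1$, so that $Q=I$ and $R=I$, and with
$$Z=\begin{bmatrix}0&0\\2I&0\end{bmatrix},\qquad\Lambda=3Z.$$
Every closed loop satisfies $H^3=0$. Yet the argument of Section V-C shows that, with $T_{\min}=0$, the state grows geometrically for a number of steps proportional to $n$. A large state reveals the dynamics only along the directions visited so far, and in high dimension there are many other directions.

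Theorem 3 limits the relaxation suggested in [2]. If the regret is to remain polynomial in the dimension, the stability assumption cannot be extended to any $\delta>1$. Our lower bounds concern the initial transient. They do not exclude a $\sqrt T$ rate on each fixed instance, but they force its constant or burn-in cost to be superpolynomial.

Two questions remain open. For $1<\beta\le\sqrt2$, our bound is $e^{\Omega(\sqrt n)}$ and holds in expectation; we do not know whether $e^{\Omega(n)}$ is possible throughout that range. We have also not treated the marginal case $\delta=1$.

## Appendix A. Proofs of Lemmas 1–3

Call an episode $k<K_T$ *halving* if $\det\Sigma_{t_{k+1}}<\frac12\det\Sigma_{t_k}$. There are at most $\Delta_T$ halving episodes. By (2), every other episode $k<K_T$ has $T_k\ge T_{k-1}+1$.

**Proof of Lemma 1.** Let $W=\sqrt n+\max_{t\le T}\|w_t\|$. Gaussian concentration gives $W\lesssim\sqrt n$. Put $Y_k=\|x_{t_k}\|$, so that $Y_1=0$. As in [2], for $t_k\le t\le\min\{t_{k+1},T\}$,
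$$\|x_t\|\le\alpha\delta^{t-t_k}Y_k+\bar\alpha W.\tag{13}$$

*Case 1.* Every completed episode has $\alpha\delta^{T_k}\le\delta$, so $Y_k\le\bar\alpha W/(1-\delta)$.

*Case 2.* Every completed episode has $\alpha\delta^{T_k}\le1$. If it is not halving, then $T_k\ge\tau+1$ and $\alpha\delta^{T_k}\le\delta$. Iterating (13) gives
$$Y_k\le\bar\alpha W\min\big\{T,\ \Delta_T+(1-\delta)^{-1}\big\}.$$

*Case 3.* If $T_k\ge\bar\alpha$, then $\alpha\delta^{T_k}\le\alpha e^{-\alpha}\le\frac12$, so $Y_{k+1}\le Y_k/2+\bar\alpha W$. Otherwise, the dwell condition gives $Y_{k+1}\le\sqrt n\,T_k\le\bar\alpha W$. Hence $Y_k\le2\bar\alpha W$.

By (13), $X_T\le3\bar\alpha^2TW$ in every case. Since $\Delta_T\le d\log_2(1+M^3TX_T^2)$, we obtain $\Delta_T\lesssim d$. Using (13) again, $X_T\le3\bar\alpha^2W$ in cases 1 and 3, and $X_T\le3\bar\alpha^2(1+\Delta_T)W$ in case 2. ∎

**Proof of Lemma 2.** Stale times occur only in halving episodes and in the last episode. If $t$ is stale and is not the final time of its episode, then (2) forces $t+1-t_k<L_T$. So each such episode has at most $L_T+1\le2L_T$ stale times.

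The non-halving episodes with $k<K_T$ form at most $\Delta_T+1$ runs. Lengths increase strictly within a run, so a run of $j$ episodes lasts at least $j^2/2$ steps. The Cauchy–Schwarz inequality gives the bound on $K_T$.

If $T_k>T_{k-1}+1$, then the dwell condition failed at time $t_k+T_k-1$, so $T_k\le2L_T$. With $T_k'=\min\{T_k,2L_T\}$, it follows that
$$(T_k-T_{k-1})_+\le1+(T_k'-T'_{k-1})_+.$$
The sequence $T'_k$ lies in $[0,2L_T]$ and decreases at most $\Delta_T+1$ times. Its total increase is therefore at most $2L_T(\Delta_T+2)$. The last claim follows from $\sum_k|T_k-T_{k-1}|\le T_0+2\sum_k(T_k-T_{k-1})_+$. ∎

**Proof of Lemma 3.** Let $\hat\theta_t=\Sigma_t\sum_{s<t}z_sx_{s+1}^\top$. Then
$$\Sigma_t^{-1/2}(\hat\theta_t-\theta)=\Sigma_t^{1/2}\sum_{s<t}z_sw_s^\top-\Sigma_t^{1/2}\Sigma_1^{-1}\theta.$$
The last term has squared norm at most $\|\Sigma_1^{-1/2}\theta\|^2\le M^3d$. For a fixed unit vector $v$ and $r>0$, the self-normalized inequality [20, Theorem 1] states that
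$$\Big\|\Sigma_t^{1/2}\sum_{s<t}z_sw_s^\top v\Big\|^2\le2r+\ln\frac{\det\Sigma_1}{\det\Sigma_t}$$
with probability at least $1-e^{-r}$. Apply it on a $\frac12$-net of the unit sphere with at most $5^n$ points. For an absolute constant $C$, with probability at least $1-e^{-r}$,
$$\|\Sigma_t^{-1/2}(\hat\theta_t-\theta)\|^2\le C\Big(M^3d+r+\ln\frac{\det\Sigma_1}{\det\Sigma_t}\Big).$$
This event depends only on $(h_t,\theta)$. By (3), it has the same probability with $\tilde\theta_t$ in place of $\theta$. A union bound over $t\le T$ gives
$$\mathbb P\big(\Gamma_T^2>4C(M^3d+r+\Delta_T)\big)\le2Te^{-r}.$$
Lemma 1 completes the proof. ∎

## Appendix B. Proofs of Lemmas 4–8

**Proof of Lemma 4.** Suppose that $\|F^t\|\le\alpha\gamma^t$ for all $t\ge0$. The norm $|v|_*=\sup_t\gamma^{-t}\|F^tv\|$ satisfies $\|v\|\le|v|_*\le\alpha\|v\|$ and $|Fv|_*\le\gamma|v|_*$. Hence, for any matrix $E$,
$$\|(F+E)^t\|\le\alpha(\gamma+\alpha\|E\|)^t.\tag{14}$$
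On $\Omega_0$, condition (6) puts $H(\theta,\phi)$ within $(\delta-\gamma)/(2\alpha)$ of $\operatorname{diag}(H_0(\theta,\phi),0)$. The matrices $A_\theta$ are nilpotent on $\Omega_0$, so nearby models are stabilizable. By continuity and compactness, on a small neighborhood every closed loop is within $(\delta-\gamma)/\alpha$ of such a block diagonal matrix. Now apply (14). The same argument applies to $A_\theta$, and the remaining norm bounds follow from (6) and continuity. ∎

**Proof of Lemma 5.** Since $\Sigma_1=I$, the matrix $\Sigma_t$ acts as the identity on the orthogonal complement of $z_1,\dots,z_{t-1}$. Therefore
$$z_t^\top\Sigma_tz_t\ge\operatorname{dist}\big(x_t,\operatorname{span}(x_1,\dots,x_{t-1})\big)^2.$$
Given the past and $\theta$, the right side is a sum of squares of at least $n/2$ independent Gaussian variables of unit variance. Each lies in $[-1,1]$ with probability less than $0.7$. A union bound gives the first claim.

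We have $\det\Sigma_{t+1}=\det\Sigma_t/(1+z_t^\top\Sigma_tz_t)$. On $\mathcal D$, the determinant falls by a factor larger than $2$ at every step $t\ge2$. It is unchanged at $t=1$, because $z_1=0$. Rule (2) with $T_0=\tau$ then produces exactly the times (7). ∎

**Proof of Lemma 6.** Approximate $\mu$ weakly by finitely supported measures on $\Omega_0$. Around the atoms, take small disjoint closed balls whose Gaussian masses are proportional to the weights. Their unions give the sets $\Omega^j$.

For $K$ episodes of the periodic algorithm, the trajectory is a continuous function of $(\theta,\bar\theta_1,\dots,\bar\theta_K)$ and the noise. Under the prior $\mu$, these variables have density
$$\prod_{k\le K}\frac{\ell_{t_k}(\bar\theta_k)}{\int\ell_{t_k}\,d\mu}$$
with respect to the product of $\mu^{\otimes(K+1)}$ and the noise law. The same formula holds for $\mu^j$.

By Skorokhod's theorem, realize the product measures on one probability space, with common noise and almost surely convergent parameters. The trajectories then converge. The likelihoods converge uniformly on $\mathcal U$ to positive continuous functions, so the densities converge as well. Since $\mathcal E$ is open, Fatou's lemma gives the result. ∎

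**Proof of Lemma 7.** Fix $\theta$ and write $S=S(\theta)$. Let $S^{(j)}$ be the Riccati iterates started from $S^{(0)}=0$. If $S^{(j)}\succeq aS$ with $a\in[0,1]$, then (1) gives
$$S^{(j+1)}\succeq aS+(1-a)Q\succeq\Big(a+\frac{1-a}M\Big)S.$$
Hence $S-S^{(j)}\preceq(1-1/M)^jS$. From any state, and even with $\theta$ known, the expected cost of $l$ steps is at least
$$\sum_{j<l}\operatorname{Tr}S^{(j)}\ge lJ(\theta)-nM^2.$$
Apply this to the steps after $T_*$. The first $T_*$ steps cost at least $\|x_{T_*}\|^2$, and $T_*J(\theta)\le T_*nM$. ∎

**Proof of Lemma 8.** Apply the Gram–Schmidt procedure to obtain orthonormal $q_1,\dots,q_j$ with $v_i\in\operatorname{span}(q_1,\dots,q_i)$. If $v_i$ adds no new direction, choose $q_i$ by a fixed rule. Each $q_i$ is a function of the seed and of $Uq_1,\dots,Uq_{i-1}$.

Given these variables, invariance of Haar measure makes $Uq_i$ uniform on the unit sphere orthogonal to $Uq_1,\dots,Uq_{i-1}$. Thus $O=[Uq_1,\dots,Uq_j]$ is a uniformly random orthonormal frame.

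For a fixed unit vector $a\in\mathbb R^j$, concentration on the sphere [21] gives
$$\mathbb P\Big(\big|\|\Pi Oa\|^2-\kappa\big|>\tfrac{\kappa-\kappa'}2\Big)\le2e^{-c_0p},$$
where $c_0>0$ depends only on $\kappa-\kappa'$. Take a union bound over a $\frac14$-net with at most $9^j$ points. This gives $\|O^\top\Pi O-\kappa I\|\le\kappa-\kappa'$ with probability at least $1-2\cdot9^je^{-c_0p}$. Each $Uv_i$ lies in the range of $O$, so a small enough $c$ proves the lemma. ∎

## References

[1] Y. Ouyang, M. Gagrani, and R. Jain, "Posterior sampling-based reinforcement learning for control of unknown linear systems," *IEEE Trans. Autom. Control*, vol. 65, no. 8, pp. 3600–3607, 2020.

[2] M. Gagrani, S. Sudhakara, A. Mahajan, A. Nayyar, and Y. Ouyang, "A modified Thompson sampling-based learning algorithm for unknown linear systems," arXiv:2108.08502.

[3] Y. Abbasi-Yadkori and C. Szepesvári, "Regret bounds for the adaptive control of linear quadratic systems," *COLT*, 2011.

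[4] A. Cohen, T. Koren, and Y. Mansour, "Learning linear-quadratic regulators efficiently with only $\sqrt T$ regret," *ICML*, 2019.

[5] H. Mania, S. Tu, and B. Recht, "Certainty equivalence is efficient for linear quadratic control," *NeurIPS*, 2019.

[6] M. Simchowitz and D. Foster, "Naive exploration is optimal for online LQR," *ICML*, 2020.

[7] M. Abeille and A. Lazaric, "Improved regret bounds for Thompson sampling in linear quadratic control problems," *ICML*, 2018.

[8] T. Kargin, S. Lale, K. Azizzadenesheli, A. Anandkumar, and B. Hassibi, "Thompson sampling achieves $\tilde O(\sqrt T)$ regret in linear quadratic control," *COLT*, 2022.

[9] S. Lale, K. Azizzadenesheli, B. Hassibi, and A. Anandkumar, "Reinforcement learning with fast stabilization in linear dynamical systems," *AISTATS*, 2022.

[10] A. S. Morse, "Supervisory control of families of linear set-point controllers, Part 1: Exact matching," *IEEE Trans. Autom. Control*, vol. 41, no. 10, 1996.

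[11] J. Abbaszadeh Chekan, S. R. Etesami, and C. Langbort, "Regret-guaranteed safe switching: LQR setting with unknown dynamics," arXiv:2606.22223.

[12] Z. Liu, "Minimax regret rates for adaptive LQG control on fixed parameter sets," arXiv:2611.01739.

[13] X. Chen and E. Hazan, "Black-box control for linear dynamical systems," *COLT*, 2021.

[14] A. Tsiamis, I. Ziemann, M. Morari, N. Matni, and G. J. Pappas, "Learning to control linear systems can be hard," *COLT*, 2022.

[15] N. Hamidi and M. Bayati, "On worst-case regret of linear Thompson sampling," arXiv:2006.06790.

[16] R. Zhang and R. Combes, "On the suboptimality of Thompson sampling in high dimensions," *NeurIPS*, 2021.

[17] P. Lancaster and L. Rodman, *Algebraic Riccati Equations*. Oxford University Press, 1995.

[18] D. Russo and B. Van Roy, "Learning to optimize via posterior sampling," *Math. Oper. Res.*, vol. 39, no. 4, 2014.

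[19] M. Simchowitz, A. El Alaoui, and B. Recht, "Tight query complexity lower bounds for PCA via finite sample deformed Wigner law," *STOC*, 2018.

[20] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved algorithms for linear stochastic bandits," *NeurIPS*, 2011.

[21] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.
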